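# The optimal cost of convex minimization with warm-started Tunable Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dessel and Glineur asked how to spend a computational budget when the accuracy of a gradient oracle can be bought. They optimized the error bound of a given method, assuming that a call costs the same whatever was computed before. We treat the question over all methods and allow warm starts: updating a gradient with error $\delta$ across a Bregman divergence $D$ has a price $h(\delta,D)$. For every price satisfying one scaling condition, the minimax work needed to minimize a convex function to accuracy $\epsilon$ over a set of diameter $R$ is
$$h(\epsilon/R,\infty)+\sum_{n\ge1}h\big(\epsilon\sqrt n/R,\ \epsilon/n\big),$$
up to one logarithmic factor and constant rescalings of $\epsilon$. An analogous formula holds, up to a subpolynomial factor, when the price depends on the Euclidean distance. Schedules of nondecreasing work, in contrast, can never improve on a constant schedule by more than constants. For smooth problems in which relative accuracy $\delta$ costs $\delta^{-r}$, they need work $\Theta(\epsilon^{-1/2}\cdot\epsilon^{-r})$, whereas the optimum is $\Theta(\epsilon^{-1/2}+\epsilon^{-r})$.

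## 1. Introduction

In many optimization problems the gradient is itself the output of a numerical procedure, whose accuracy depends on the work invested. Such a procedure can be called in two ways.

- **(I) Cold:** the gradient is computed from scratch.
- **(II) Warm:** the computation starts from the result of an earlier call and only accounts for what has changed.

The benefit of (II) can often be quantified. For a convex function $f$, write
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Example 1.1** (*saddle-point problems*). Let $f(x)=\max_{u\in U}\Phi(x,u)$, where $U$ is closed and convex and $\Phi$ is smooth, convex in $x$ and $\mu$-strongly concave in $u$. Call $u_x$ the maximizer. Since $\nabla f(y)=\nabla_x\Phi(y,u_y)$,
$$\tfrac{\mu}{2}\|u_x-u_y\|^2\le \Phi(x,u_x)-\Phi(x,u_y)\le D_f(x,y).\tag{1}$$
An inner solver called at $y$ and started from $u_x$ therefore has little to do when $D_f(x,y)$ is small.

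Van Dessel and Glineur [22] give closed-form inexactness schedules for methods whose $k$-th call costs $b_kh(\delta_k)$. Their experiments use warm starts, and they report calls that cost much less than this model predicts, sometimes nothing. They also leave random inexactness as a direction for research.

With warm starts, the price of a call depends on the trajectory, so the method and the schedule have to be designed together. This leads to the following question.

> *Given the price of accuracy, cold and warm, what is the least total work with which any method can minimize a convex function?*

### 1.1 Related work

Schedules for fixed accelerated methods are optimized in [22] and by Liu and Davanloo Tajbakhsh [16]. The closest work is that of Paing and Jacot [18], which builds on multilevel Monte Carlo [10, 12] and considers cold calls with gradient error $\delta$ and price $\delta^{-r}$. For $r>2$ they prove that smooth convex minimization costs $\Theta(\epsilon^{-r})$, the price of one accurate gradient. For $r<2$ they obtain $O(\epsilon^{-(2+3r)/4})$.

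Particular warm prices have been treated by dedicated methods. Accelerated variance reduction [1, 2, 21] handles sampled gradient differences. Gradient sliding [15] handles two components with different costs, and it can be applied recursively [5]. RECAPP [6] uses warm starts and randomization to remove a logarithm from accelerated proximal point methods. Nested Krylov methods [9] exploit inexact matrix-vector products. We know of no earlier determination of the optimal work for general warm prices.

Our proofs borrow several tools.

- The first method uses the estimator of Rhee and Glynn [20], the negative momentum of Katyusha [1] with random snapshots [14], and optimistic steps queried at averaged points [8, 19].
- Several nested reference points appear in [25] for nonconvex sums and in [13] for matrix games.
- The second method iterates the change of variables of [15], with anchoring as in [3, 13].
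- The lower bounds use smoothed Nemirovski functions [11, 17] and random rotations [23].

### 1.2 Contributions

- Firstly, we determine the minimax work for general prices, up to a logarithmic or subpolynomial factor (Theorem 3.1). The errors may be adversarial or random, and biased. The lower bound holds for all adaptive randomized methods.
- Secondly, we determine the minimax work of schedules whose work per call never decreases (Theorem 3.2). This class contains the Fast Gradient schedules of [22], and it can be polynomially suboptimal.
- Thirdly, we give closed forms (Corollary 3.3). With warm starts, the threshold above which optimization costs as little as one gradient drops from $r=2$ to $r=1/2$.

### 1.3 Outline

Section 2 describes the oracles and gives three examples. Section 3 states the results and presents the schedule. The proofs are in Appendix A.

### 1.4 Preliminaries

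**Problem.** We minimize $F=f+\Psi$ over a compact convex set $X\subset\mathbb R^d$ of diameter at most $R$. The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f$ is a fixed measurable selection of subgradients. The function $\Psi$ is known, convex and continuous on $X$. We fix a minimizer $x^*$ and put $F^*=F(x^*)$.

**Notation.** Norms are Euclidean and $C$ denotes a universal constant. We write
$$\operatorname{prox}_a(z)=\arg\min_{x\in X}\{a\Psi(x)+\tfrac12\|x-z\|^2\}.$$
A function is $L$-smooth if its gradient is $L$-Lipschitz. If it is also convex, then
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D_f(x,y).\tag{2}$$

## 2. Warm-Started Tunable Oracles

### 2.1 Accuracy of a call

We consider two measures of how far a query $y$ lies from an earlier query $x$:

- the **energy model**, where $D(x,y)=D_f(x,y)$;
- the **displacement model**, where $D(x,y)=\|x-y\|^2$.

A *profile* is a function $\sigma(\omega,D)\in[0,\infty]$ of an integer work $\omega\ge0$ and of $D\in[0,\infty]$.

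**Definition 2.1.** A *call* specifies a point $y\in X$, a work $\omega\ge1$ and possibly a *parent*, which is an earlier call made at some point $x$. It returns a vector $g$. The oracle *has profile* $\sigma$ if each call comes with random variables $e,\zeta\ge0$, not revealed to the method, such that
$$\|g-\nabla f(y)\|\le e\le e_{\rm parent}+\zeta,\qquad \mathbb E[\zeta^2\mid\text{past}]\le\sigma(\omega,D(x,y))^2 .$$
For a *cold* call, which has no parent, we read $e_{\rm parent}=0$ and $D=\infty$.

A warm call may thus inherit the error of its parent and add a new one. The oracle may depend on all previous calls.

The value $\sigma(0,D)$ describes the regularity of $f$. It bounds the error of reusing a gradient without any work.

### 2.2 Cost of a call

The price of accuracy $\delta$ across $D$ is
$$h(\delta,D)=\min\{\omega\ge0:\ \sigma(\omega,D)\le\delta\},\qquad\min\emptyset=\infty .$$

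### 2.3 Methods and schedules

A method knows $X,\Psi,R,\sigma$ and $\epsilon$. It chooses its calls adaptively, possibly at random, and returns $\hat x\in X$.

Consider the methods that guarantee $\mathbb EF(\hat x)-F^*\le\epsilon$ on all instances, in all dimensions. We denote by $W^*(\epsilon)$ the infimum of their worst-case expected total work.

A method is *monotone* if the works of its successive calls never decrease. We denote by $W^\uparrow(\epsilon)$ the same infimum over monotone methods.

### 2.4 Guideline examples

In these examples $f$ is $L$-smooth. Hence we can take $\sigma(0,D)=\sqrt{2LD}$ in the energy model and $\sigma(0,D)=L\sqrt D$ in the displacement model. All the profiles have the form
$$\sigma(\omega,D)=\psi(\omega)\min\{G,\sigma(0,D)\},\qquad\omega\ge1.\tag{3}$$
Here $\psi(\omega)$ is a relative accuracy, and $G\ge LR$ is large enough for $\psi(\omega)G$ to bound the error of cold calls.

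**Example 2.2** (*inner solvers*). In Example 1.1, let $\nabla_x\Phi$ be $L_x$-Lipschitz in $x$ and $L_u$-Lipschitz in $u$, so that $L=L_x+L_u^2/\mu$. Suppose that one unit of work halves the distance to $u_y$. From its last iterate $u$, a call returns $g=\nabla_x\Phi(y,u)$, and we take $e=L_u\|u-u_y\|$. By (1), we obtain (3) in the energy model with $\psi(\omega)=2^{-\omega}$.

**Example 2.3** (*mini-batches*). Let $f$ be the mean of $M$ convex $L$-smooth functions $f_i$. A warm call adds to its parent the mean of $\omega$ sampled differences $\nabla f_i(y)-\nabla f_i(x)$. By (2), we obtain (3) in the energy model with $\psi(\omega)=\omega^{-1/2}$. For $\omega\ge M$ the exact sum gives $\psi(\omega)=0$.

**Example 2.4** (*discretizations*). Let $f_\omega$ be a surrogate for $f$ whose gradient costs $\omega$. A warm call adds $\nabla f_\omega(y)-\nabla f_\omega(x)$ to its parent.

- If $f_\omega-f$ is $\psi(\omega)L$-smooth, then (3) holds in the displacement model. The same is true for a quadratic $f$ whose Hessian can be applied with relative error $\psi(\omega)$.
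- If both functions $\frac12\psi(\omega)f\pm(f_\omega-f)$ are convex, then applying (2) to each gives (3) in the energy model.

A typical rate is $\psi(\omega)=\omega^{-1/r}$, which corresponds to the price $\delta^{-r}$.

## 3. Optimal Inexactness Schedules

### 3.1 Framework

**Assumption A.** For every $\omega$, the function $\sigma(\omega,\cdot)$ is nondecreasing on $[0,\infty]$, and
$$\sigma(\omega,tD)\le\sqrt t\,\sigma(\omega,D)\qquad(t\ge1,\ 0<D<\infty).$$
By convention, $\sigma(0,\infty)=\infty$.

This allows errors independent of $D$, errors proportional to $\sqrt D$, and everything in between.

**Assumption B.** The oracle has profile $\sigma$, and $\|\nabla f(x)-\nabla f(y)\|\le\sigma(0,D(x,y))$ for all $x,y\in\mathbb R^d$.

The instances in Section 2.3 are those satisfying Assumption B. Put $D_n=\epsilon/n$ in the energy model and $D_n=R^2/n^3$ in the displacement model. Define
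$$\omega_0=h(\epsilon/R,\infty),\qquad \omega_n=h(\epsilon\sqrt n/R,\ D_n)\quad(n\ge1),$$
$$N=\min\{n:\omega_n=0\},\qquad\mathcal B=\sum_{n\ge0}\omega_n .$$
The sequence $(\omega_n)$ is nonincreasing and $\omega_0\ge1$. We write $\omega_n(\epsilon)$ when the accuracy matters. Upper bounds below are stated for $\mathcal B<\infty$.

### 3.2 General results

**Theorem 3.1.** *Let Assumptions A and B hold.*

*(i) In both models, $W^*(\epsilon/600)\ge\mathcal B/6$.*

*(ii) In the energy model, $W^*(4\epsilon)\le C\log(2N)\,\mathcal B$. More precisely,*
$$W^*(4\epsilon)\le C\Big(\sum_{j\ge1}\sqrt{2^j\omega_{2^j}}\Big)^2+C\sum_{0\le l\le\log_2N}\omega_0(4^l\epsilon).\tag{4}$$

*(iii) In the displacement model, $W^*(2\epsilon)\le2^{C\sqrt{\log(2N)}}\,\mathcal B$.*

*Proof.* Parts (ii), (iii) and (i) are proved in Appendices A.2, A.3 and A.4, respectively. ∎

**Theorem 3.2.** *Let Assumptions A and B hold. In both models,*
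$$W^\uparrow(\epsilon/600)\ge N\omega_0/4\qquad\text{and}\qquad W^\uparrow(4\epsilon)\le CN\omega_0 .$$
*The upper bound is attained by cold calls of constant work.*

*Proof.* See Appendix A.5. ∎

**Interpretation.** The number $N$ is the complexity with exact gradients. It is of order $\sqrt{LR^2/\epsilon}$ for $L$-smooth functions and $(GR/\epsilon)^2$ for $G$-Lipschitz functions. The number $\omega_0$ is the price of one accurate gradient.

Plot $\omega_n$ against $n$. An optimal method pays the area under this curve, and a monotone method pays the area of the rectangle that contains it.

### 3.3 Closed forms

**Corollary 3.3.** *Consider the profile (3) with $\psi(\omega)=\omega^{-1/r}$. Fix $r,L,G,R>0$ and let $\epsilon\to0$. The minimax work is as follows.*

| Setting | Minimax work |
|---|---|
| Monotone methods, either model | $\Theta(\epsilon^{-1/2-r})$ |
| All methods, displacement model | $\epsilon^{-\max\{1/2,\,r\}-o(1)}$ |
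| All methods, energy model | $\Theta(\epsilon^{-1/2}+\epsilon^{-r})$ |

*For $\psi(\omega)=2^{-\omega}$ in the energy model, it is $\Theta(\epsilon^{-1/2})$.*

*Proof.* See Appendix A.6. ∎

In Example 2.2, a bounded average number of halvings per outer iteration therefore preserves the accelerated rate.

**Remark 1.** Warm starts are essential to the last two rows. If $\sigma(\omega,D)=G\omega^{-1/r}$ for all $D$ and all $\omega\ge1$, with $r<2$, then $\mathcal B$ has order $\epsilon^{-(2+3r)/4}$. This is the rate attained in [18].

**Remark 2.** In Example 2.3, $\omega_n=O(\min\{M,(N/n)^2\})$. The bound (4) becomes $O(M\log(2N)+\sqrt M\,N)$, the known rate of accelerated variance reduction [1].

Better mean estimators can be inserted directly. The quantum estimator of [7] uses $\tilde O(\omega)$ queries to find the mean of a random vector with covariance $\Sigma$ within $\sqrt{d\operatorname{tr}\Sigma}/\omega$. Here $\tilde O$ hides logarithms, including that of the inverse failure probability. Then $\omega_n=O(\min\{M,\sqrt d\,N/n\})$, and $\tilde O(M+\sqrt d\,N)$ queries give an $\epsilon$-minimizer with constant probability. For $d\le M$, the bound in [24] is $\tilde O(M+(Md)^{1/3}N)$.

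**Remark 3.** The lower bounds concern high dimension and the worst oracle with a given profile. A particular oracle may offer more, for instance function values or the certified lower models of [4].

### 3.4 The schedule

From now on we rescale $x$ and $F$ so that $R=\epsilon=1$, unless stated otherwise.

**Ladders.** Fix an integer $\beta\ge2$, and let $J\ge1$ be the least integer with $\beta^J\ge N$. Level $0$ has work $b_0=\omega_0$, and level $j\ge1$ has work $b_j=\omega_{\beta^j}$. Thus $b_0\ge\dots\ge b_{J-1}\ge1$ and $b_J=0$.

We store $J$ earlier calls, named *records* $0,\dots,J-1$. At a point $y$, define:

- $g^0$, the answer to a cold call of work $b_0$;
- $g^j$ for $0<j<J$, the answer to a call of work $b_j$ whose parent is record $j-1$;
- $g^J$, the vector stored in record $J-1$, which is known before $y$ is chosen.

Given $0<p_0\le\dots\le p_{J-1}=1$, draw $\ell$ with $\mathbb P(\ell\le j)=p_j$. Make only the calls of levels $J-1,J-2,\dots,\ell$, in that order, and set
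$$\tilde g=g^J+\sum_{j=\ell}^{J-1}\frac{g^j-g^{j+1}}{p_j}.\tag{5}$$

**Master problem.** In the energy model take $\beta=2$. The expected numbers $m_j$ of calls at each level come from the allocation problem
$$\min_m\ \sum_{j<J}m_jb_j\qquad\text{s.t.}\qquad\sum_{j<J}\frac{2^j}{m_j}\le10^{-4}.\tag{6}$$
This is the master problem of [22], posed over levels instead of iterations.

Let $S=\sum_{j<J}\sqrt{2^jb_j}$. We take $m_j=\lambda\sqrt{2^j/b_j}$, where $\lambda\in[10^4S,\,2\cdot10^4S]$ is chosen so that $T=m_{J-1}$ is an integer. Then the constraint in (6) holds and $m_{j+1}\ge\sqrt2\,m_j$. Put
$$p_j=\frac{m_j}T,\qquad a=\frac1T,\qquad\gamma=\frac{16}T,\qquad\tau_j=\frac{2^j}T\ \ (j<J-1),\qquad\tau_{J-1}=1-\gamma-\sum_{j<J-1}\tau_j .$$
Since $T\ge10^4\,2^{J-1}$, we also have $\tau_{J-1}\ge2^{J-1}/T$.

**One epoch.** Given $z_0\in X$, make a cold call of work $b_0$ at $z_0$ and store it in every record. Let $x_t^j$ be the point of record $j$ at time $t$. For $t=0,\dots,T-1$:

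1. Set $v_t=\operatorname{prox}_a(z_t-ag_t^J)$ and $y_t=\gamma v_t+\sum_j\tau_jx^j_t$.
2. Compute $\tilde g_t$ at $y_t$ by (5), and set $z_{t+1}=\operatorname{prox}_a(z_t-a\tilde g_t)$.
3. For each level $j$ that was called, replace record $j$ by that call.

The epoch returns the mean of the $y_t$. The full method runs epochs at the accuracies $4^{J-1}\epsilon,\dots,4\epsilon,\epsilon$.

The method for the displacement model uses the same ladders with a different trajectory. It is described in Appendix A.3.

## 4. Conclusion

Up to the factors in Theorem 3.1, the work needed for convex minimization is determined by the price of the oracle along a single curve. The methods that attain it mix rare accurate calls with frequent cheap ones, and no monotone schedule can reproduce this gain.

We have not removed the logarithmic and subpolynomial factors for general prices, and the constants are not optimized. Deterministic methods for warm prices also remain to be studied.

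## Appendix A. Proofs

### A.1 Common tools

Recall that $R=\epsilon=1$. For $n\ge1$, Assumption A and the definition of $\omega_n$ give
$$\sigma(\omega_n,D)^2\le n\max\{1,D/D_n\}\qquad(D<\infty,\ \omega_n<\infty),\tag{7}$$
$$\sigma(\omega,D)^2\ge n\min\{1,D/D_n\}\qquad(D\le\infty,\ \omega<\omega_n).\tag{8}$$

The oracle learns $\ell$ only when the calls of a ladder stop. We may therefore imagine that all answers $g^{J-1},\dots,g^0$ are generated first, that $\ell$ is drawn independently, and that the unused calls are then erased.

Let $e^j$ be the error bound of $g^j$ from Definition 2.1, and let $\bar e^j$ be that of record $j$. For the last level, put
$$e^J=\bar e^{J-1}+\|\nabla f(y)-\nabla f(x^{J-1})\| .$$
By Assumption B, level $J$ then obeys Definition 2.1 with work $0$. Note also that $\mathbb E(e^0)^2\le1$.

**Lemma A.1.** *Let $v=\operatorname{prox}_a(z-ag^J)$, let $\tilde g$ be computed by (5) at a point $y$, and let $z^+=\operatorname{prox}_a(z-a\tilde g)$. Put*
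$$\mathcal R=\langle\nabla f(y),v-x^*\rangle+\Psi(v)-\Psi(x^*).$$
*Then*
$$\mathbb E\|\tilde g-g^J\|^2\le\sum_{j<J}\frac{\mathbb E(e^0+e^{j+1})^2}{p_j},\tag{9}$$
$$2a(\mathbb E\mathcal R-1)\le\mathbb E\big[\|z-x^*\|^2-\|z^+-x^*\|^2-\|v-z\|^2+a^2\|\tilde g-g^J\|^2\big].\tag{10}$$

*Proof.* Averaging over $\ell$ alone gives $\mathbb E_\ell\tilde g=g^0$ and
$$\mathbb E_\ell\|\tilde g-g^J\|^2=\sum_{i,j}\frac{\langle g^i-g^{i+1},g^j-g^{j+1}\rangle}{p_{\max(i,j)}}=\sum_j\frac{\|g^0-g^{j+1}\|^2-\|g^0-g^j\|^2}{p_j}.$$
This implies (9).

The optimality conditions of the two proximal steps give
$$2a[\langle\tilde g,z^+-x^*\rangle+\Psi(z^+)-\Psi(x^*)]\le\|z-x^*\|^2-\|z^+-x^*\|^2-\|z^+-z\|^2,$$
$$2a[\langle g^J,v-z^+\rangle+\Psi(v)-\Psi(z^+)]\le\|z^+-z\|^2-\|v-z^+\|^2-\|v-z\|^2.$$
Add them to the inequality $2a\langle\tilde g-g^J,v-z^+\rangle\le a^2\|\tilde g-g^J\|^2+\|v-z^+\|^2$. Then (10) follows from $\mathbb E\langle\nabla f(y)-\tilde g,v-x^*\rangle\le\mathbb Ee^0\le1$. ∎

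### A.2 Proof of Theorem 3.1(ii)

Assume $F^*=0$. We first show that an epoch started with $\mathbb EF(z_0)\le\Delta$ returns a point $\hat x$ with
$$\mathbb EF(\hat x)\le\Delta/8+2.\tag{11}$$
For a random sequence $u_t$, write $\mathbb A[u]=\frac1T\sum_{t<T}\mathbb Eu_t$ and $|u|_2=\mathbb A[u^2]^{1/2}$.

**Records.** Let $u_t\ge0$ be a quantity attached to the level-$j$ call at time $t$, and let $\bar u_t$ be the same quantity for record $j$. Independence of $\ell$ gives $\mathbb E\bar u_{t+1}=(1-p_j)\mathbb E\bar u_t+p_j\mathbb Eu_t$. Summing over $t$,
$$\mathbb A[\bar u]\le\mathbb A[u]+\mathbb E\bar u_0/m_j.\tag{12}$$

**Variance.** Put $d_j=\mathbb A[D_f(x^j,y)]$ and $s_j=(2^j+4^jd_j)^{1/2}\ge1$. By (7), the new error of level $j+1$ satisfies $|\zeta^{j+1}|_2\le2s_j$. By (12), $|\bar e^j|_2\le|e^j|_2+1$. Hence $|e^{j+1}|_2\le|e^j|_2+3s_j$, and so
$$|e^0+e^{j+1}|_2\le5\sum_{i\le j}s_i .$$
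Use (9), the bound $m_j\ge2^{(j-i)/2}m_i$ and Young's convolution inequality:
$$V:=\mathbb A\big[\|\tilde g-g^J\|^2\big]\le25T\sum_j\Big(\sum_{i\le j}2^{-(j-i)/4}\frac{s_i}{\sqrt{m_i}}\Big)^2\le\frac{25T}{(1-2^{-1/4})^2}\sum_j\frac{s_j^2}{m_j}.$$
The last coefficient is below $1000T$. The constraint in (6) therefore gives
$$\frac V{2T}\le\frac1{20}\Big(1+\sum_j2^jd_j\Big).\tag{13}$$

**Descent.** The definition of $y_t$ yields the identity
$$f(y_t)=\sum_j\tau_j\big[f(x_t^j)-D_f(x^j_t,y_t)\big]+\gamma\big[f(y_t)+\langle\nabla f(y_t),v_t-y_t\rangle\big].$$
By convexity of $f$ and $\Psi$,
$$F(y_t)\le\sum_j\tau_j\big[F(x^j_t)-D_f(x_t^j,y_t)\big]+\gamma\mathcal R_t .$$
Summing (10) gives $\mathbb A[\mathcal R]\le\frac32+\frac V{2T}$. We average the last display over $t$ and apply (12) to $F$:
$$\gamma\,\mathbb A[F(y)]\le\Delta\sum_j\frac{\tau_j}{m_j}-\sum_j\tau_jd_j+\gamma\Big(\frac32+\frac V{2T}\Big).$$
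Insert (13). The terms in $d_j$ have nonpositive coefficients, because $\gamma2^j/20\le\tau_j$. Moreover $\sum_j\tau_j/m_j\le2/T=\gamma/8$. Jensen's inequality now gives (11).

**Initialization.** For $x,y\in X$, monotonicity of $\nabla f$, Assumption B and (7) with $n=N$ give
$$D_f(x,y)\le\|\nabla f(x)-\nabla f(y)\|\le\max\big\{\sqrt N,\ N\sqrt{D_f(x,y)}\big\}.$$
Hence $D_f\le N^2$ on $X\times X$.

Make a cold call of work $\omega_0$ at any $y\in X$, with answer $g$, and let $z_0=\operatorname{prox}_1(y-g)$. Then
$$F(z_0)\le D_f(z_0,y)+\|g-\nabla f(y)\|+\tfrac12 .$$
Thus $\mathbb EF(z_0)\le N^2+\frac32\le4^{J+1}$.

**Total work.** Return to the original units. Run epochs at the accuracies $\epsilon_l=4^l\epsilon$ for $l=J-1,\dots,0$, each with its own parameters. By (11), epoch $l$ turns an expected gap $16\epsilon_l$ into $4\epsilon_l$. The final expected gap is at most $4\epsilon$.

Let $H(\epsilon)=\sum_{j\ge1}\sqrt{2^j\omega_{2^j}(\epsilon)}$. The expected work of epoch $l$ is
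$$b_0+\sum_jm_jb_j\le CS^2\le2C\big(\omega_0(\epsilon_l)+H(\epsilon_l)^2\big).$$
Assumption A implies $h(\sqrt8\,\delta,8D)\le h(\delta,D)$, and therefore $\omega_n(4\epsilon)\le\omega_{2n}(\epsilon)$ for $n\ge1$. Hence $H(4\epsilon)^2\le H(\epsilon)^2/2$, and summing over $l$ proves (4).

Finally, Cauchy–Schwarz gives $H(\epsilon)^2\le J\sum_{j\ge1}2^j\omega_{2^j}\le2J\mathcal B$, and the last sum in (4) is at most $J\omega_0+\omega_0$. ∎

### A.3 Proof of Theorem 3.1(iii)

In this model the momentum of an accelerated method is costly, because every displacement is charged. We therefore apply the momentum in rare jumps, organized along a tree.

Let $k=\lceil\sqrt{\log_2(2N)}\rceil$ and $\beta=32k^52^k$. Then $J\le k$ and $\beta\ge32J^5$. Put $p_j=\beta^{j+1-J}$.

**The tree.** Consider the ordered tree of depth $Q=J+1$ in which each internal node has $K=2\beta$ children. Its leaves $t$ are the iterations, and $t\in\nu$ means that $t$ lies below the node $\nu$ or equals it. Each leaf will produce points $z_t,v_t\in X$.

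Each node $\nu$ has a weight $a_\nu$ and an affine map $P_\nu:X\to X$ with linear part $\Gamma_\nu I$. The root has weight $J$ and the identity map. For the $i$-th child $\nu i$ of $\nu$, put
$$a_{\nu i}=\frac{2i\,a_\nu}{K(K+1)},\qquad\gamma_i=\frac2{i+1},\qquad P_{\nu i}(v)=P_\nu\big((1-\gamma_i)\bar v_{\nu,i-1}+\gamma_iv\big).$$
Here $\bar v_{\nu,i}$ is the mean of the $v_t$ below the first $i$ children, with weights $a_t$. Their total weight is $A_{\nu,i}=a_{\nu i}/\gamma_i$. We write $\bar v_\nu$ for the weighted mean over all $t\in\nu$.

For $\nu$ at depth $q$ and $t\in\nu$, these definitions give
$$a_t\le\beta^{q-Q}a_\nu,\qquad a_\nu\Gamma_\nu\le J\beta^{-2q}.\tag{14}$$

**The method.** Start from any $z_0\in X$. Every node of depth at least $2$ has an anchor $c_\nu$:

- for a leaf, $c_t=z_t$;
- for an internal node, $c_\nu$ is the weighted mean of the $z_t$ over the preceding node of the same depth, or $z_0$ if there is none.

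On entering a node $\nu$ of depth $j+2$, replace record $j$ by a call of work $b_j$ at $x_\nu=P_\nu(c_\nu)$. This call is cold if $j=0$. Otherwise its parent is record $j-1$.

At a leaf $t$, let $\hat z_t=z_t+\sum_\nu\frac{a_t}{a_\nu}(c_\nu-z_t)$, where the sum is over the ancestors of depths $2,\dots,Q-1$. By (14), these coefficients add up to at most $1/2$. Set
$$v_t=\operatorname{prox}_{a_t}(\hat z_t-a_tg^J_t),\qquad y_t=P_t(v_t),\qquad z_{t+1}=\operatorname{prox}_{a_t}(\hat z_t-a_t\tilde g_t),$$
where $\tilde g_t$ is computed at $y_t$ by (5). Ladder calls do not change the records. The output is $\hat x=\bar v_{\rm root}$.

**Step 1: reduction to regret.** We claim that every node satisfies
$$\frac{a_\nu}{\Gamma_\nu}\big[f(P_\nu\bar v_\nu)-f(P_\nu x^*)\big]\le\sum_{t\in\nu}a_t\langle\nabla f(y_t),v_t-x^*\rangle .$$
For a leaf this is convexity. For an internal node, put $\varphi=f\circ P_\nu$. By convexity of $\varphi$, the left side for the child $\nu i$ is at least
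$$\Gamma_\nu^{-1}\big[A_{\nu,i}\varphi(\bar v_{\nu,i})-A_{\nu,i-1}\varphi(\bar v_{\nu,i-1})-a_{\nu i}\varphi(x^*)\big].$$
Summing over $i$ proves the claim by induction. At the root, with Jensen's inequality for $\Psi$, it gives
$$J\,(F(\hat x)-F^*)\le\sum_ta_t\mathcal R_t.\tag{15}$$

**Step 2: the regret.** For a node of depth at least $2$, put $E_\nu=\sum_{t\in\nu}\frac{a_t}{a_\nu}\mathbb E\|v_t-c_\nu\|^2$.

Apply (10) with $z=\hat z_t$. The expression $\|z-x^*\|^2-\|v_t-z\|^2$ is affine in $z$, so it splits along the convex combination that defines $\hat z_t$. For an internal node, let $c^+$ be the weighted mean of its $z_t$, which is the next anchor at that depth. Jensen's inequality gives
$$\sum_{t\in\nu}\frac{a_t}{a_\nu}\big(\|c_\nu-x^*\|^2-\|z_t-x^*\|^2\big)\le\|c_\nu-x^*\|^2-\|c^+-x^*\|^2 .$$
We thus have $J$ telescoping sums, one for each depth $2,\dots,Q$, and each is at most $1$. Hence
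$$2\sum_ta_t(\mathbb E\mathcal R_t-1)\le J-\frac12\sum_\nu E_\nu+\sum_ta_t^2\,\mathbb E\|\tilde g_t-g^J_t\|^2.\tag{16}$$

**Step 3: the movement.** Fix $\nu$ at depth $j+2$, and put $u_s=\|v_s-c_\nu\|^2$. For $t\in\nu$, unrolling the maps gives $y_t=P_\nu(\tilde v_t)$, where $\tilde v_t$ is a convex combination of the $v_s$ with $s\in\nu$. By convexity,
$$\|\tilde v_t-c_\nu\|^2\le u_t+\sum_{(\mu,i)}\frac1{A_{\mu,i}}\sum_{s\in\mu}a_su_s ,$$
where $(\mu,i)$ ranges over the edges $\mu\to\mu i$ of the path from $\nu$ to $t$.

Multiply by $a_t$ and sum over $t\in\nu$. Since $\sum_ia_{\mu i}/A_{\mu,i}\le K$, each of the at most $J-1$ depths contributes at most $K\sum_{s\in\nu}a_su_s$. The total is at most $JK\sum_{s\in\nu}a_su_s$. With $y_t-x_\nu=\Gamma_\nu(\tilde v_t-c_\nu)$ and (14), we obtain
$$\sum_{t\in\nu}a_t^2\,\mathbb E\|y_t-x_\nu\|^2\le2J^3\beta^{-J-3j-6}E_\nu.\tag{17}$$

**Step 4: the variance.** Fix $t$. Let $\rho_j$ be the root mean square distance from $y_t$ to the point of record $j$, and put $s_j=\beta^{(j+1)/2}+\beta^{2j+2}\rho_j$. By (7) and the triangle inequality,
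$$\|\bar e^0\|_{L^2}\le1,\qquad\|\bar e^j\|_{L^2}\le\|\bar e^{j-1}\|_{L^2}+s_{j-1}+s_j,\qquad\|e^{j+1}\|_{L^2}\le\|\bar e^j\|_{L^2}+s_j .$$
Thus $\|e^0+e^{j+1}\|_{L^2}\le4\sum_{i\le j}s_i$, and (9) gives
$$\mathbb E\|\tilde g_t-g_t^J\|^2\le16J^2\sum_j\frac{s_j^2}{p_j}\le32J^2\sum_j\big(\beta^J+\beta^{J+3j+3}\rho_j^2\big).$$
By (14), $\sum_ta_t^2\le J^2\beta^{-J-1}$. Together with (17), this yields
$$\sum_ta_t^2\,\mathbb E\|\tilde g_t-g_t^J\|^2\le\frac{32J^5}\beta+\frac{64J^5}{\beta^3}\sum_\nu E_\nu\le1+\frac12\sum_\nu E_\nu .$$
Now (15) and (16) give $\mathbb EF(\hat x)-F^*\le1+\frac{J+1}{2J}\le2$.

**Step 5: the work.** Level $j$ is called $K^{j+2}$ times for records, and on average $K^Qp_j$ times in ladders. Both numbers are at most $2^{J+1}\beta^{j+2}$. Since $\beta^jb_j\le\mathcal B$, the expected work is at most $2^{J+2}\beta^2J\,\mathcal B\le2^{Ck}\mathcal B$. ∎

### A.4 Proof of Theorem 3.1(i)

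Let $X$ be the ball of radius $1/2$ and let $\Psi=0$. Fix a method with expected gap at most $1/600$, and let $W$ be its total work.

**The term $\omega_0$.** In dimension one, take $f(x)=\pm x$ with a random sign. Cold calls of work below $\omega_0$ return $0$, other cold calls are exact, and warm calls copy their parent. This oracle has profile $\sigma$.

If the method makes no cold call of work at least $\omega_0$, it learns nothing about the sign, and its conditional expected gap is $1/2$. This event therefore has probability at most $1/300$, so $\mathbb EW\ge\omega_0/2$. We may now assume $\omega_0<\infty$.

**The building block.** For $s\in\mathbb R^n$, define
$$\phi_n(s)=\max\Big\{\sum_{i=1}^n\xi_i\Big(2-\frac in-s_i\Big)-\frac{\|\xi\|^2}{4n}\ :\ \xi\ge0,\ \sum_i\xi_i\le1\Big\}.$$
This function is convex, nonnegative, $1$-Lipschitz and $2n$-smooth. It vanishes at $(2,\dots,2)$. Call a coordinate *small* if $|s_i|\le1/(4n)$. We use three facts.

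- **(a)** If $s_k,\dots,s_n$ are small, the maximizer $\xi$ is supported on the first $k$ coordinates. Indeed, if $\xi_i>0$ with $i>k$, moving mass from $i$ to $k$ has derivative at least $\frac1{2n}(1-\xi_k+\xi_i)>0$. So $\nabla\phi_n(s)=-\xi$ can be computed from the problem truncated to $k$ coordinates.
- **(b)** If all coordinates are small, then $\xi=(1,0,\dots,0)$. This follows from (a), because the first coefficient is at least $3/4$.
- **(c)** If $s_n$ is small, then $\phi_n(s)\ge1/2$, by taking $\xi=(0,\dots,0,1)$.

Call a convex function $\varphi$ *$n$-flat* if it is $\sqrt n/2$-Lipschitz and $n^2/2$-smooth. If $f-\varphi$ is convex as well, then (2) and (8) show, in both models, that for every $\omega<\omega_n$,
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\sigma(\omega,D(x,y)),\qquad\|\nabla\varphi(y)\|\le\sigma(\omega,\infty).\tag{18}$$

**The instance.** Suppose $N\ge2$, and choose an integer $I\ge0$ with $2^I<N$. Put $B=\sum_{j\le I}2^j\omega_{2^j}$ and $\pi_j=2^j\omega_{2^j}/B$. Let $U_j\in\mathbb R^{d\times2^j}$ be matrices whose columns together form a uniformly random orthonormal family. Define
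$$f=\sum_{j=0}^If_j,\qquad f_j(x)=\frac{\pi_j}{144}\,\phi_{2^j}\Big(4\sqrt{2^j/\pi_j}\ U_j^Tx\Big).$$
There is a point of norm $1/2$ at which all arguments equal $2$, so $F^*=0$. By orthogonality of the blocks, $f_0+\dots+f_j$ is $2^j$-flat.

Say that a call of work $\omega$ *sees* block $j$ if $\omega\ge\omega_{2^j}$, and let $f^\omega$ be the sum of the blocks it sees. A cold call returns $\nabla f^\omega(y)$. A warm call adds $\nabla f^\omega(y)-\nabla f^\omega(x)$ to its parent. The unseen blocks form an initial segment, so (18) proves Assumption B, including the condition for $\omega=0$.

**One column per call.** Consider an auxiliary game, stopped after $B$ calls. The $k$-th call that sees block $j$ reveals the $k$-th column of $U_j$, if there is one. Answers are computed from the blocks truncated to their revealed columns.

Conditionally on the past, an unrevealed column is uniform on the unit sphere orthogonal to the revealed ones. Its inner product with the next query, or with the output, has second moment at most $1/(d-2^{I+1})$. Hence, for large $d$, the following event has probability at least $0.98$: each query, and the output, has small coordinates along all columns that are unrevealed when it is chosen.

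On this event, (a) applies both at the query and at the point of its parent. By induction, the auxiliary game coincides with the true one.

**Counting the work.** Work on this event, and suppose that the method stops within $B$ calls. Let $\mathcal S$ be the set of blocks $j$ seen by at least $2^j$ calls. By (c),
$$f(\hat x)\ge\frac1{288}\sum_{j\notin\mathcal S}\pi_j .$$
Sort the calls by decreasing work. For $j\in\mathcal S$, the calls with ranks in $(2^{j-1},2^j]$ each cost at least $\omega_{2^j}$. These ranges are disjoint, so $W\ge\frac B2\sum_{j\in\mathcal S}\pi_j$. Therefore
$$2W/B+288f(\hat x)\ge1 .$$
This also holds if there are more than $B$ calls. Taking expectations gives $2\,\mathbb EW/B\ge0.98-0.48$, so $\mathbb EW\ge B/4$.

The supremum of $B$ over $I$ is at least $\sum_{n\ge1}\omega_n$. Together with the bound for $\omega_0$, this gives $\mathcal B\le6\,W^*(1/600)$. ∎

### A.5 Proof of Theorem 3.2

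**Lower bound.** If $N=1$ or $\omega_0=\infty$, the linear instance of A.4 suffices. Otherwise let $1\le n<N$, let $u_1,\dots,u_n$ be a uniformly random orthonormal family, and take
$$f(x)=\tfrac1{144}\,\phi_n\big(6\langle u_1,x\rangle,\ 6\sqrt n\langle u_2,x\rangle,\dots,6\sqrt n\langle u_n,x\rangle\big).$$
This function is $n$-flat and vanishes at a point of $X$. By (b), $\|\nabla f(0)\|\le1$.

The oracle answers as follows.

- A warm call adds the exact gradient difference to its parent.
- A cold call of work at least $\omega_0$ is exact.
- Any other cold call returns $\nabla f(y)-\nabla f(0)$.

Assumption B holds by (18) and the definition of $\omega_0$.

Use the auxiliary game of A.4, stopped after $n\omega_0$ calls, with one change. Before the first cold call of work at least $\omega_0$, all answers are $0$ and nothing is revealed. From that call on, each call reveals one vector. By (a) and (b), for large $d$ the two games agree with probability at least $0.98$, and the unrevealed coordinates of the output are small.

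By (c), a gap below $1/288$ then requires $n$ revealing calls. For a monotone method each of them costs at least $\omega_0$. Hence $W/(n\omega_0)+288f(\hat x)\ge1$ on this event, which gives $\mathbb EW\ge n\omega_0/2$. Take $n=N-1$, or let $n\to\infty$ if $N=\infty$.

**Upper bound.** Execute every requested call as a cold call of work $\omega_0$, and count it as one unit. This defines an oracle with profile $\sigma'(\omega,\cdot)=1$ for $\omega\ge1$. In the energy model, keep $\sigma'(0,\cdot)=\sigma(0,\cdot)$. Then (4) bounds the expected number of calls by $CN$.

In the displacement model, Assumption B and (7) give
$$D_f(x',x)\le\sqrt N\|x'-x\|+\tfrac12N^2\|x'-x\|^2\le N^2\|x'-x\|^2+\tfrac1{2N}.$$
Apply this at $x'=x-(\nabla f(x)-\nabla f(y))/(2N^2)$, and use $D_f(x',y)\ge0$. We get
$$\|\nabla f(x)-\nabla f(y)\|^2\le2N+4N^2D_f(x,y).$$
So the energy model applies with $\sigma'(0,D)=\sqrt{2N+4N^2D}$. Its parameter $N'$ is at most $4N$, and we conclude as before. ∎

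### A.6 Proof of Corollary 3.3

We use the original units. Here $N=\Theta(\epsilon^{-1/2})$, and for $\psi(\omega)=\omega^{-1/r}$ we have $\omega_0=\lceil(GR/\epsilon)^r\rceil$. Theorem 3.2 gives the first row. The other lower bounds follow from $\mathcal B\ge\omega_0+N-1$.

In the displacement model, $\omega_n=O((N/n)^{2r})$ for $1\le n<N$. Hence $\mathcal B=O(\epsilon^{-\max\{1/2,r\}}\log N)$, and Theorem 3.1(iii) applies.

In the energy model, $\omega_n=O((N/n)^r)$. The first term of (4) is $O(N)$ if $r<1$, and $O(N^r\log^2N)=O(\epsilon^{-r})$ if $r\ge1$. The second term is $O(\epsilon^{-r}+\log N)$.

For $\psi(\omega)=2^{-\omega}$, we have $\omega_n=O(1+\log(N/n))$. The two terms of (4) are then $O(N)$ and $O(\log^2N)$. ∎
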